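\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\title{Local Minima of Deep Linear Networks Are Global:\\ A Proof by Induction on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent and von Brecht proved that a deep linear network with a convex differentiable loss and no bottleneck has only global local minima. We give a three-paragraph proof of their theorem, including its general form for non-convex losses. The last layer is absorbed into the loss, and the theorem is applied to the shorter network that remains. Only that one layer is perturbed, and the only tools are the chain rule and the rank--nullity theorem.
\end{abstract}

\section{Introduction}

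A linear network of depth $L$ and widths $d_0,\dots,d_L$ sends an input $x\in\R^{d_0}$ to $W_L\cdots W_1x$, where $W_k\in\R^{d_k\times d_{k-1}}$. Training it on examples $(x^{(i)},y^{(i)})$ means minimizing
\begin{equation}\label{loss}
\Loss(W_1,\dots,W_L)=\frac1N\sum_{i=1}^N \ell\big(W_L\cdots W_1x^{(i)},\,y^{(i)}\big).
\end{equation}
For $L\ge2$ this objective is in general not convex, even when $\ell$ is. Linear networks therefore offer the plainest setting in which to ask whether depth creates bad local minima. Laurent and von Brecht \cite{LvB} showed that it does not, under two hypotheses:
\begin{enumerate}
\item[(i)] for each target $y$, the function $\ell(\cdot,y)$ is convex and differentiable;
\item[(ii)] there is no bottleneck, that is, every hidden width is at least $\min\{d_0,d_L\}$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 1]{LvB}}]\label{convex}
Under (i) and (ii), every local minimizer of \eqref{loss} is a global minimizer.
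\end{theorem}

The purpose of this note is to give a simpler proof. It rests on the fact that a network whose last layer is frozen is a network of depth $L-1$ with a different loss. Since the theorem allows an arbitrary loss, it can serve as its own induction hypothesis.

The earliest results of this kind concern the squared loss \cite{BH,K,LK}, as does the recent geometric treatment in \cite{LLT}. For general losses, the proof in \cite{LvB} computes the gradient in every layer and locates the first truncated product $W_k\cdots W_1$ with a nontrivial kernel. It then perturbs all later layers by rank-one matrices obtained from singular value decompositions. One induction shows that the full product is unchanged, and a second strips the perturbed layers from the critical point equations. Yun, Sra and Jadbabaie \cite{YSJ} obtained the result independently, also by constructing perturbations of several layers. Zhang \cite{Z} and Trager, Kohn and Bruna \cite{TKB} extended the rank-one method to networks with a bottleneck. Their arguments follow the row or column spaces of the truncated products from one layer to the next.

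Our proof keeps the central idea of \cite{LvB}: a small rank-one perturbation that preserves the product also preserves local minimality. The reduction by transposition and the use of stationarity in the last layer come from that paper too. Absorbing frozen layers into the loss is a device of \cite[Lemma 2]{Z} and \cite[proof of Proposition 9]{TKB}, where it serves to split a network at a bottleneck and invoke the bottleneck-free case. What is new, to our knowledge, is to use this device recursively to prove that case itself. The recursion removes the gradient formulas for inner layers, the chain of kernels with its threshold index, the singular value decompositions and the multi-layer perturbations. One induction and one null vector remain.

\section{Proof of Theorem 1}

As in \cite{LvB}, we prove a statement in which neither data nor convexity appears. Given $f:\R^{d_L\times d_0}\to\R$, the \emph{depth-$L$ problem for $f$} is to minimize
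\[
F(W_1,\dots,W_L):=f(W_L\cdots W_1),\qquad W_k\in\R^{d_k\times d_{k-1}}.
\]

\begin{theorem}[{\cite[Theorem 3]{LvB}}]\label{main}
Let $f$ be differentiable, and let $d_k\ge\min\{d_0,d_L\}$ for $0<k<L$. If $(W_1,\dots,W_L)$ is a local minimizer of $F$ and $A:=W_L\cdots W_1$, then $\nabla f(A)=0$.
\end{theorem}

To deduce Theorem \ref{convex}, take $f(X)=\frac1N\sum_i\ell(Xx^{(i)},y^{(i)})$, so that $F=\Loss$. This $f$ is convex and differentiable, so $\nabla f(A)=0$ makes $f(A)$ the least value of $f$, and hence of $\Loss$.

Gradients are taken with respect to the inner product $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$. For a fixed matrix $B$ of the appropriate size, the chain rule reads
\begin{equation}\label{chain}
\nabla_X\,[f(XB)]=\nabla f(XB)\,B^T,\qquad \nabla_X\,[f(BX)]=B^T\,\nabla f(BX).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Passing to the function $X\mapsto f(X^T)$ and the point $(W_L^T,\dots,W_1^T)$ reverses the widths, preserves local minimality and transposes the gradient. It is therefore enough to treat widths with $d_k\ge d_0$ for $0<k<L$ and $d_L$ arbitrary. We do this by induction on $L$, for all such widths and all $f$ at once. For $L=1$ we have $F=f$, whose gradient vanishes at a local minimizer.

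Let $L\ge2$. Put $P:=W_{L-1}\cdots W_1$ and $G:=\nabla f(A)$, and suppose for contradiction that $G\neq0$. Stationarity in $W_L$ gives $GP^T=0$ by \eqref{chain}. Thus $PG^T=0$, so $P$ has a nontrivial kernel and $\rank P<d_0\le d_{L-1}$. The $d_{L-1}$ rows of $P$ are then linearly dependent, that is, $u^TP=0$ for some $u\ne0$.

For every $v\in\R^{d_L}$ we have $(W_L+vu^T)P=A$. For small $v$, the point $(W_1,\dots,W_{L-1},W_L+vu^T)$ lies in an open set on which $F\ge f(A)$, and it attains the value $f(A)$, so it is again a local minimizer. In particular, $(W_1,\dots,W_{L-1})$ is a local minimizer of the depth-$(L-1)$ problem for
\[
f_v(X):=f\big((W_L+vu^T)X\big).
\]
The induction hypothesis and \eqref{chain} give
\begin{equation}\label{key}
0=\nabla f_v(P)=W_L^TG+u\,v^TG\qquad\text{for all small }v.
\end{equation}
Subtracting the case $v=0$ leaves $u\,v^TG=0$. Since $u\neq0$, we get $v^TG=0$ for all small $v$, and so $G=0$.
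\end{proof}

\section{Concluding Remarks}

We close by looking at the role of the two hypotheses of Theorem \ref{main}.

First, the condition on the widths serves only to produce the vector $u$. A condition on the rank does this equally well, so the same induction applies to networks with a bottleneck. For such networks the following result is due to Zhang \cite[Lemma 1]{Z} when $f$ is convex, and to Trager, Kohn and Bruna \cite[Proposition 9]{TKB} when $f$ is smooth.

\begin{theorem}
Let $f$ be differentiable and the widths arbitrary. Let $r:=\min\{d_1,\dots,d_{L-1}\}$, with $r=\infty$ if $L=1$. If the product $A$ at a local minimizer of $F$ has $\rank A<r$, then $\nabla f(A)=0$.
\end{theorem}

\begin{proof}
We induct on $L$, the case $L=1$ being as before. For $L\ge2$ choose $0<j<L$ with $d_j=r$. If both $W_L\cdots W_{j+1}$ and $W_j\cdots W_1$ had rank $r$, the first would be injective and $A$ would have rank $r$. After transposing if necessary, we may therefore assume that $\rank(W_j\cdots W_1)<r$. Then $P:=W_{L-1}\cdots W_1$ has rank less than each of $d_1,\dots,d_{L-1}$. Hence $u^TP=0$ for some $u\ne0$, and the shorter network, whose product is $P$, satisfies the rank hypothesis. The last paragraph of the proof of Theorem \ref{main} now applies word for word with $G:=\nabla f(A)$.
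\end{proof}

Second, differentiability ensures that the same matrix $G$ appears in \eqref{key} for every $v$. The example by which Laurent and von Brecht show that this hypothesis cannot be dropped \cite[Theorem 2]{LvB} makes the point visible. Take the convex Lipschitz function
\[
f(x,y)=|x|+\max\{1-y,0\}-1,
\]
with $W_1=w\in\R$ and $W_2=(a,b)^T$. Since $F(w,a,b)\ge(|a|-|b|)\,|w|$, the point $(0,1,0)$ is a local minimizer with value $0$, although $F(1,0,1)=-1$. The subgradients of $f$ at the origin are the vectors $G=(s,-1)^T$ with $|s|\le1$. Each $W_2$ near $(1,0)^T$ does satisfy $W_2^TG=0$ for one of them, namely the one with $s=b/a$. But that subgradient moves with $W_2$, so the subtraction that ends the proof is no longer available.

\end{document}
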